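\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{A Direct Proof of Generalization in Restricted Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy keeps an adaptive data analyst from overfitting. Du and
Dwork showed that, when distant attributes of an individual are nearly
independent, each window of attributes may be given its own privacy budget. We
give a short, self-contained proof of their main theorem, with slightly better
parameters. The proof constructs no auxiliary mechanisms and quotes no transfer
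theorem. It consists of two inequalities for the probability of failure, each
obtained by changing one row of the dataset.
\end{abstract}

\section{Introduction}

An analyst who picks each question after seeing the earlier answers can overfit
a sample. Answering through a differentially private mechanism prevents
this~\cite{DFHPRR}. Results of this kind, called transfer theorems, were
sharpened by Bassily et al.~\cite{BNSSSU} and by Jung et al.~\cite{JLNRSS}. They
charge all queries to one privacy budget, which is expensive when a record is as
long as a genome. Du and Dwork~\cite{DD} observed that the budget can be spent
afresh on each part of the record if distant attributes are nearly independent.
(Dependence between different individuals is a separate problem~\cite{KSS}.) Our
subject is their most general result, \cite[Theorem~14]{DD}.

\begin{theorem}[Informal]
Suppose that each of $n$ individuals has $m$ attributes, and that attributes at
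distance $k$ are related with probability $(1-p)^k$. Suppose that queries have
width at most $d$, and that the mechanism is private and sample accurate on each
window of $O(d)$ attributes. Then it is as accurate on the population as the
transfer theorem promises for one window. The failure probability is at most $m$
times that for one window, plus $2n(1-p)^{d+1}$.
\end{theorem}

The only earlier proof we know is the original one. For each window it builds an
auxiliary mechanism that resamples the other attributes of every individual and
simulates the interaction. The privacy of this mechanism rests on closure under
randomized preprocessing \cite[Lemma~11]{DD}. Its accuracy comes from the
transfer theorem of \cite{JLNRSS}, which is proved through three lemmas on
posterior distributions. Finally, the simulated and real transcripts are
identified outside an exceptional event of probability at most $2n(1-p)^{d+1}$.
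That event depends on the window but is paid for only once. A union bound over
the windows would give $2mn(1-p)^{d+1}$.

We work with the given mechanism throughout, and we obtain the stated bound
without this extra factor of $m$. The first step treats exact independence.

\begin{theorem}[Informal]
Suppose that the queried attributes are independent of the attributes that
privacy does not protect. Then $(\eps,\delta)$-privacy and
$(\alpha,\beta)$-sample accuracy give population error less than
$\alpha+e^\eps-1+\gamma$, except with probability $(\beta+\delta)/\gamma$.
\end{theorem}

To see why, let $b$ be the probability of failure, and consider the error of the
first bad answer, counted as zero if there is none. Its expectation is at least
$(\alpha+e^\eps-1+\gamma)b$. Redrawing one row shows that it is at most
$(\alpha+e^\eps-1)b+\beta+\delta$. The ingredients here are known. Redrawing a
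row is the folklore proof that privacy gives generalization in expectation, a
fact attributed to McSherry in \cite{JLNRSS}. Selecting one bad query and fixing
its sign comes from the monitor of \cite{BNSSSU}. Applying privacy only on the
failure event comes from \cite[Lemma~3.4]{JLNRSS}. By placing the sample error
in the same expectation, we dispense with posterior distributions.

The second step passes to approximate independence, one row at a time. If a row
has to be altered with probability $\theta$ to make it independent, it
multiplies the failure bound by at most $1+\theta$. There is therefore no
exceptional event to pay for in each window. The idea that privacy turns a
coupling into a multiplicative comparison is that of Karwa and Vadhan
\cite[Lemma~6.1]{KV}. We add a reweighting, because here only part of each row
is protected. The windows themselves are those of \cite{DD}.

The whole proof consists of Lemma~\ref{lem:exact} and Section~\ref{sec:decay}.
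Sections~\ref{sec:full} and~\ref{sec:partial} deduce the two block theorems of
\cite{DD} along the way.

\section{Preliminaries}
\label{sec:prelim}

A \emph{row} $x$ lists the attributes of one individual, and a dataset $X$
consists of $n$ rows $X_1,\dots,X_n$. Attributes take values in standard Borel
spaces, such as finite sets or $\mathbb{R}$. For a set $I$ of attributes, $x_I$
is the $I$-part of $x$, and $D_I$ is its law when $x\sim D$.

A \emph{linear query} $q$ involves a nonempty set of attributes and maps their
values to $[0,1]$. We write $q(X)=\frac1n\sum_r q(X_r)$ and
$q(D)=\E_{x\sim D}\,q(x)$. An analyst asks linear queries adaptively, and a
mechanism $\M$ returns answers in $[0,1]$.\footnote{Bounded answers are also
used in \cite[Section~6]{DD} and in the proof of \cite[Lemma~3.3]{JLNRSS}.
Clipping answers to $[0,1]$ harms neither privacy nor accuracy.} For a set $Q$
of queries, the \emph{restricted transcript} $\Pi_Q(X)$ lists the query--answer
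pairs $(q,a)$ with $q\in Q$ that occur when the interaction is run on $X$.

\begin{definition}[{\cite[Definition~5]{DD}}]
$\Pi_Q$ is \emph{$(\alpha,\beta)$-sample accurate} if, for every analyst and
every distribution $P$ of rows, the probability for $X\sim P^n$ that $\Pi_Q(X)$
contains a pair with $|a-q(X)|\ge\alpha$ is at most $\beta$. The mechanism is
\emph{$(\alpha',\beta')$-distributionally accurate} on $D$ if, for every
analyst, the probability for $X\sim D^n$ that some pair in the interaction has
$|a-q(D)|\ge\alpha'$ is at most $\beta'$.
\end{definition}

\begin{definition}
Let $J$ be a set of attributes. $\Pi_Q$ is \emph{$(\eps,\delta)$-private with
$J$ fixed} if
\begin{equation}
\label{eq:dp}
\E\,g(\Pi_Q(X))\le e^\eps\,\E\,g(\Pi_Q(X'))+\delta
\end{equation}
for every analyst, every measurable $g$ with values in $[0,1]$, and all datasets
$X,X'$ that differ in at most one row and agree on the attributes in $J$.
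\end{definition}

It is equivalent to require \eqref{eq:dp} only for indicators, since
$g=\int_0^1\mathbf{1}[g>t]\,dt$. Thus $J=\emptyset$ gives ordinary differential
privacy (DP), and enlarging $J$ weakens the requirement. For related
attribute-level notions, see \cite{GKMS} and the references there.

The privacy hypotheses of \cite{DD} say that $\M$, restricted to the queries
touching a window $W$, is $(\eps,\delta)$-DP. This has two readings. Let $J$ be
the complement of $W$, and let $Q$ be any set of queries touching $W$. Under
either reading, $\Pi_Q$ is $(\eps,\delta)$-private with $J$ fixed.
\begin{itemize}
\item \emph{The literal reading} \cite[Definition~8]{DD} is that the restricted
transcript is DP as a function of the whole dataset. Deleting further pairs
preserves this, so \eqref{eq:dp} holds even with $J=\emptyset$.

\item \emph{The budget reading}, used in the proofs of \cite{DD}, is that
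queries avoiding $W$ are answered from the attributes in $J$, while those
touching $W$ together cost $(\eps,\delta)$ against any analyst. If $X$ and $X'$
agree on $J$, an analyst who knows those columns can produce the former answers
unaided. So \eqref{eq:dp} holds even for the full transcript.
\end{itemize}

\subsection{Transfer Theorem}
\label{sec:transfer}

Both of our lemmas use the following setting. The sets of attributes $I$ and $J$
are disjoint, and the queries in $Q$ involve only attributes in $I$. The
transcript $\Pi_Q$ is $(\alpha,\beta)$-sample accurate and
$(\eps,\delta)$-private with $J$ fixed. Fix an analyst and $\gamma>0$, and put
\[
u=e^\eps-1,\qquad \alpha'=\alpha+u+\gamma,\qquad
\rho=\frac{\beta+\delta}{\gamma}.
\]
Let $F_D$ be the set of restricted transcripts containing a pair with
$|a-q(D)|\ge\alpha'$. This set depends on $D$ only through $D_I$.

\begin{lemma}
\label{lem:exact}
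If $x_I$ and $x_J$ are independent for $x\sim D$, then
$\Pr_{X\sim D^n}[\Pi_Q(X)\in F_D]\le\rho$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_Q(X)$ and $b=\Pr[\Pi\in F_D]$. For $\pi\in F_D$, let
$(q_\pi,a_\pi)$ be the first offending pair $(q,a)$, replaced by $(1-q,1-a)$ if
necessary so that $a_\pi-q_\pi(D)\ge\alpha'$. For $\pi\notin F_D$, let
$(q_\pi,a_\pi)=(0,0)$. The difference $a_\Pi-q_\Pi(X)$ never exceeds $1$, and by
sample accuracy it exceeds $\alpha\mathbf{1}[\Pi\in F_D]$ with probability at
most $\beta$. Hence
\begin{equation}
\label{eq:sample}
\E[a_\Pi-q_\Pi(X)]\le\alpha b+\beta .
\end{equation}

Fix $r$. Obtain $X'$ from $X$ by redrawing row $r$ from $D$ conditioned on its
$J$-part, and let $\Pi'=\Pi_Q(X')$, run with fresh coins. Then $\Pi'$ has the
law of $\Pi$. Given $X'$ and $\Pi'$, the row $X_r$ has law $D$ conditioned on
its $J$-part, so its $I$-part has law $D_I$. Apply \eqref{eq:dp} for each fixed
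$X,X'$ with $g(\pi)=q_\pi(X_r)$, and take expectations:
\[
\E\,q_\Pi(X_r)\le e^\eps\,\E\,q_{\Pi'}(X_r)+\delta
= e^\eps\,\E\,q_\Pi(D)+\delta\le \E\,q_\Pi(D)+ub+\delta .
\]
The last step uses $\E\,q_\Pi(D)\le b$. Averaging over $r$ and adding
\eqref{eq:sample} gives
\[
\alpha' b\le\E[a_\Pi-q_\Pi(D)]\le(\alpha+u)b+\beta+\delta ,
\]
that is, $\gamma b\le\beta+\delta$.
\end{proof}

The bounds in \cite{DD,JLNRSS} have two free parameters $c,f>0$ in place of
$\gamma$. To recover them, here and below, take
\begin{equation}
\label{eq:params}
\gamma=c+2f,\qquad\text{so that}\qquad \rho\le\frac\beta c+\frac\delta f .
\end{equation}

\section{Full Independence}
\label{sec:full}

For independent blocks, Lemma~\ref{lem:exact} applies as it stands and gives
\cite[Theorem~10]{DD}.

\begin{corollary}
Let the attributes form $m$ independent blocks under $D$, and let every query
lie within one block. Suppose that the transcript restricted to each block is
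$(\alpha,\beta)$-sample accurate, and is $(\eps,\delta)$-private with the other
blocks fixed. Then $\M$ is $(\alpha',m\rho)$-distributionally accurate on $D$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:exact} with $I$ one block and $J$ its complement, and sum
over the blocks.
\end{proof}

\section{Partial Independence}
\label{sec:partial}

Lemma~\ref{lem:exact} asks nothing of the law of the attributes outside
$I\cup J$, so they can serve as a buffer. This gives \cite[Theorem~12]{DD}.

\begin{corollary}
Let the attributes form blocks $B_1,\dots,B_m$, with $B_t$ independent of
$(B_1,\dots,B_{t-2})$ under $D$. Suppose that, at step $t=1,\dots,m$, the
mechanism runs an $(\eps,\delta)$-DP, $(\alpha,\beta)$-sample accurate
interaction on block $B_t$. Then $\M$ is
$(\alpha+e^{2\eps}-1+\gamma,\ m(\beta+2\delta)/\gamma)$-distributionally
accurate on $D$.
\end{corollary}

\begin{proof}
Let $I$ be block $t$, and let $J$ consist of the first $t-2$ blocks. A change
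outside $J$ affects only the last two of the first $t$ steps. Two
$(\eps,\delta)$-DP interactions, the second chosen adaptively after the first,
are together $(2\eps,2\delta)$-DP \cite[Appendix~B]{DR}. So the transcript of
step $t$ is $(2\eps,2\delta)$-private with $J$ fixed. Apply
Lemma~\ref{lem:exact} and sum over $t$.
\end{proof}

\section{Exponential Decay}
\label{sec:decay}

We first extend Lemma~\ref{lem:exact} to rows that become independent after an
occasional alteration. The setting is still that of Section~\ref{sec:transfer}.

\begin{lemma}
\label{lem:approx}
Suppose that $x\sim D$ can be coupled with a row $y$ so that $y_J=x_J$ and
$(y_I,y_J)\sim D_I\times D_J$. Let $\theta=\Pr[y\ne x]$. Then
$\Pr_{X\sim D^n}[\Pi_Q(X)\in F_D]\le(1+\theta)^n\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exact} we may assume $\theta>0$. We may also assume
$u+\gamma\le1$, since otherwise $F_D$ is empty. Let $w$ be $x$ with its $I$-part
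replaced by a draw from $D_I$ independent of $(x,y)$. Let $P$ be the law of $y$,
let $R$ be the law of $w$ conditioned on $y\ne x$, and put
\[
D'=\frac{P+\theta uR}{1+\theta u}.
\]
Under $P$ and $R$, and hence under $D'$, the $I$-part has law $D_I$ and is
independent of the $J$-part.

Let $b_k$ be the probability of $F_D$ when the first $k$ rows are drawn from $D$
and the others from $D'$, all independently. Since $F_{D'}=F_D$,
Lemma~\ref{lem:exact} gives $b_0\le\rho$. For $k\ge1$, let $h(z)$ be the
probability of $F_D$ in the $k$th experiment when row $k$ is set to $z$. The
rows $x,y,w$ have the same $J$-part, so \eqref{eq:dp} gives
\[
h(x)\le(1+u)\min\{h(y),h(w)\}+\delta\le h(y)+u\,h(w)+\delta .
\]
Use this when $y\ne x$, and use $h(x)=h(y)$ otherwise. Taking expectations,
\[
b_k\le\E_P h+\theta(u\,\E_R h+\delta)=(1+\theta u)\,b_{k-1}+\theta\delta .
\]
Since $\delta\le\gamma\rho$ and $u+\gamma\le1$, induction gives
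$b_k\le(1+\theta)^k\rho$. Take $k=n$.
\end{proof}

\begin{definition}[{\cite[Definition~13]{DD}}]
In the \emph{decaying correlation model} with parameter $p$, each individual has
attributes $1,\dots,m$, with a link between each consecutive pair. The links are
broken independently, each with probability $p$. Two attributes are
\emph{related} if no link between them is broken. Related attributes may depend
on each other arbitrarily, and unrelated ones are independent.
\end{definition}

Fix an integer $d\ge1$. For $i\in[m]$, put
\[
I_i=\{j\in[m]:|j-i|\le d\},\qquad J_i=\{j\in[m]:|j-i|>2d\},
\]
and let $Q_i$ be the set of queries involving only attributes in $I_i$. Call an
individual \emph{separated at $i$} if no attribute in $I_i$ is related to one in
$J_i$. This fails only if $d+1$ specified links are all intact, on the left or
on the right. So it fails with probability at most
\[
\eta=2(1-p)^{d+1}.
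\]
We understand the independence clause of the model as in the proof of
\cite[Theorem~14]{DD}: \emph{conditioned on separation at $i$, the parts
$x_{I_i}$ and $x_{J_i}$ are independent.} The conditioning is allowed to change
their laws.

\begin{theorem}[General Access]
\label{thm:main}
Let $D$ follow the decaying correlation model with parameter $p$. Suppose that:
\begin{enumerate}
\item each $\Pi_{Q_i}$ is $(\eps,\delta)$-private with $J_i$ fixed;
\item each $\Pi_{Q_i}$ is $(\alpha,\beta)$-sample accurate;
\item no query involves two attributes more than $d$ apart.
\end{enumerate}
Then, for every $\gamma>0$, the mechanism is $(\alpha',\beta')$-distributionally
accurate on $D$, where
\[
\alpha'=\alpha+(e^\eps-1)+\gamma,\qquad
\beta'=m\,\frac{\beta+\delta}{\gamma}+2n(1-p)^{d+1}.
\]
The last term may be omitted if it is at most $1/3$.
\end{theorem}

Hypotheses 2 and 3 are those of \cite[Theorem~14]{DD}. Hypothesis 1 follows from
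theirs, as explained in Section~\ref{sec:prelim}, with $W=[m]\setminus J_i$.
Their conclusion follows from ours by \eqref{eq:params}.

\begin{proof}
Fix $i$, and write $I=I_i$ and $J=J_i$. Draw two independent individuals $x,x'$.
Let $y=x$ if both are separated at $i$. Otherwise let $y$ be $x$ with $x_I$
replaced by $x'_I$. Given that both are separated, $(x_I,x_J)$ and $(x'_I,x_J)$
have the same law. Hence, unconditionally, $(y_I,y_J)$ has the law of
$(x'_I,x_J)$, which is $D_I\times D_J$. Also $\Pr[y\ne x]\le2\eta$. By
Lemma~\ref{lem:approx}, the probability that some query in $Q_i$ has error at
least $\alpha'$ is at most $e^{2s}\rho$, where $s=n\eta$.

If $m=1$, then $J_1$ is empty and Lemma~\ref{lem:exact} already gives the
theorem. If $m\ge2$, every query lies in a subinterval of $[m]$ with between $2$
and $d+1$ elements. This interval contains an even $i$, and the query belongs to
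$Q_i$. Summing over even $i$, the overall failure probability $b$ satisfies
\[
b\le\tfrac12 e^{2s}\,m\rho .
\]
If $s\le1/3$, this is at most $m\rho$. In general, $2(1-s)\le e^{1-2s}$ gives
$(1-s)b\le\frac e4\,m\rho$, so $b\le m\rho+sb\le m\rho+s$.
\end{proof}

\begin{remark}
Under the literal reading of the privacy hypothesis, the proof is shorter still.
Apply Lemma~\ref{lem:exact} to each $Q_i$ with $J=\emptyset$, and sum over $i$.
This gives $\beta'=m\rho$ for every distribution $D$, however the model is
interpreted. But that reading charges a window for answers given elsewhere,
since an analyst can encode them in a later query on the window.
Lemma~\ref{lem:approx} and the coupling are needed only for the budget reading,
in which the budget really is re-used.
\end{remark}

\section{Discussion}

The links entered the proof only through the coupling of $x$ with $y$. For an
arbitrary $D$, one can condition on $x_J$ and couple $x_I$ maximally with a draw
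from $D_I$. This meets the hypothesis of Lemma~\ref{lem:approx}, with $\theta$
the total variation distance between $D_{I\cup J}$ and $D_I\times D_J$.
Theorem~\ref{thm:main} therefore holds for every population in which this
distance is at most $4(1-p)^{d+1}$ for each pair $(I_i,J_i)$.

The argument also shows that rare dependence multiplies the failure bound and
does not put a floor under it. Once $2n(1-p)^{d+1}\le1/3$, higher confidence can
be had by decreasing $\beta$ and $\delta$, with no need to widen the windows. We
have not revisited the sliding window variant or the treatment of labels in
\cite{DD}.

\end{document}
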